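\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\begin{document}

\title{A Short Proof of the Secure Capacity Bounds\\ for 1-2-1 Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agarwal, Ezzeldin, Cardone and Fragouli bounded the secure capacity of acyclic 1-2-1 networks with unit capacity edges, and determined it when the source and the destination have one beam each. This paper gives a simpler proof in the same model, where the beam schedule is fixed in advance and only the source has randomness. First, both lower bounds are obtained by dealing the values of one polynomial to the paths in round-robin order. Then, the upper bound is obtained by letting the eavesdropper choose her edges greedily. Neither argument enumerates or averages over subsets. Finally, the same two arguments recover the secure capacity of single-beam diamond networks with unequal path capacities.
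\end{abstract}

\section{Introduction}
A millimeter-wave link works only while its two endpoints point their beams at each other. The 1-2-1 model of~\cite{gaussian} keeps this feature of the physical layer: at any moment a relay listens on one edge and talks on one edge. In the version considered here, the source and the destination have $M$ beams each.

Suppose that an eavesdropper, Eve, reads $K$ edges of her choice. In a wired network with unit capacity edges and $H_e\ge K$ edge disjoint paths, secrecy based on keys from the source lowers the capacity from $H_e$ to $H_e-K$~\cite{caiyeung}. Agarwal, Ezzeldin, Cardone and Fragouli~\cite{agarwal} showed that a 1-2-1 network with $M=1$ loses the same \emph{fraction} of its capacity, which drops from $1$ to $1-K/H_e$. For general $M$ they proved that the secure capacity $C$ satisfies
\begin{equation*}
\min(M,H_v)\Big(1-\frac{K}{H_v}\Big)\le C\le \min(M,H_e)\Big(1-\frac{K}{H_e}\Big),
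\end{equation*}
where $H_v$ is the largest number of vertex disjoint paths.

Each bound has a short explanation. If the source deals its symbols to $h$ disjoint paths in turn, then Eve sees at most a fraction $K/h$ of them. If Eve picks edges from a cut of size $h$ one by one, always taking the edge that tells her most, then her gains cannot increase. Her first $K$ edges therefore hold at least a fraction $K/h$ of the entropy of the cut. We turn these two observations into a complete proof.

\noindent\textbf{Main Contributions.}
We work in the model of~\cite{agarwal}, with an acyclic graph, a fixed schedule and randomness only at the source.
(a) We prove the lower and upper bounds for unit capacity networks \cite[Theorems~2 and~3]{agarwal} at full strength. One schedule gives both lower bounds, and one greedy ordering replaces the entropy lemma and the appendix of~\cite{agarwal}.
(b) We deduce the capacity of diamond networks with $M=1$ \cite[Theorem~4]{agarwal} from the same two steps. As a by-product, these steps give the capacity, for every $M$, of a class of unit capacity networks that includes the three-layer atomic networks of~\cite{atomic}.

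\noindent\textbf{Related Work.}
The closest work is~\cite{agarwal}, and we keep its outline: code over disjoint paths, and bound the entropy that Eve misses on a minimum cut. That paper symmetrizes in both directions. Its scheme runs through all sets of $\min(M,H_v)$ paths, and its converse rests on a lemma proved by summing over all sets of $K$ cut edges. The lemma is a consequence of Han's inequality~\cite{han}, or of Shearer's~\cite{shearer}, but quoting either one only moves the averaging into the reference. Inequalities of this type also underlie the bounds on key size in~\cite{caiyeung,chengyeung}. Secrecy over 1-2-1 networks was studied further in~\cite{multilevel,atomic}, and the converse in~\cite{atomic} invokes the lemma of~\cite{agarwal}.

Our tools are classical, and we claim no new code or entropy inequality. The code is the ramp version~\cite{ramp} of Shamir's scheme~\cite{shamir}, a form of the coset coding in~\cite{ozarow}. That greedy selection has nonincreasing gains is a standard fact about submodular functions; see~\cite{greedy}. Cyclic scheduling is folklore, and the variant in Proposition~\ref{prop:groups} is McNaughton's wrap-around rule~\cite{mcnaughton}. The contribution is to use these tools to remove both symmetrizations.

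\noindent\textbf{Paper Organization.}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:unit} proves the main bounds and discusses the proof. Section~\ref{sec:diamond} treats diamond networks, and Section~\ref{sec:concl} sums up.

\section{System Model}
\label{sec:model}
\noindent\textbf{Notation.}
We write $[h]=\{1,\dots,h\}$ and $X_S=(X_i)_{i\in S}$. Entropies and capacities are in bits.

\smallskip
\noindent\textbf{1-2-1 Model.}
The network is a finite directed acyclic graph $G=(V,E)$ with a source and a destination. All other nodes are relays. A \emph{path} always leads from the source to the destination, and we assume that one exists. A \emph{cut} is a set of edges that meets every path. Let $H_e$ be the largest number of paths that pairwise share no edge, and $H_v$ the largest number that pairwise share neither an edge nor a relay. By Menger's theorem, the smallest cut has $H_e$ edges.

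In each network use, a relay has at most one active incoming edge and at most one active outgoing edge. The source has at most $M$ active outgoing edges, and the destination at most $M$ active incoming edges. Relays can forward while they receive, so a path of capacity $c$ that is active in $t$ uses delivers $\lfloor ct\rfloor$ bits.

The \emph{transcript} $X_e$ is everything sent on edge $e$ during $n$ uses. We make explicit two conventions on which the converse proofs in~\cite{agarwal} also rely. First, the schedule is fixed in advance, so an edge of capacity $c$ that is active in $t$ uses has $H(X_e)\le ct$. Second, every node other than the source sends a deterministic function of what it has received. Induction along a topological order then gives:
\begin{itemize}
\item[(F1)] The transcripts leaving the source determine all transcripts.
\item[(F2)] The transcripts on a cut determine all that the destination receives.
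\end{itemize}
For (F2), the induction runs over the nodes that the cut separates from the source. An edge entering such a node either lies in the cut or leaves another such node.

\smallskip
\noindent\textbf{Adversary Model and Security.}
A rate $R$ is achievable if there are codes with $n\to\infty$ and a uniform message $W$ such that $H(W)/n\to R$, the probability of a decoding error tends to zero, and
\begin{equation}
I(W;X_S)\le\epsilon_n\quad\text{for all } S\subseteq E,\ |S|\le K,
\label{eq:sec}
\end{equation}
with $\epsilon_n\to0$. The secure capacity $C$ is the supremum of the achievable rates. Our schemes have zero error and zero leakage, while our outer bounds need only $\epsilon_n=o(n)$. The results thus hold for perfect, strong and weak secrecy alike.

\section{Unit Capacity Networks of Arbitrary Topology}
\label{sec:unit}
We begin with the two lower bounds.

\begin{thm}[{\cite[Theorem~2]{agarwal}}]
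\label{thm:lower}
For a 1-2-1 network with unit capacity edges and any $M\ge1$,
\begin{equation*}
C\ge 1-\frac{K}{H_e}\quad\text{and}\quad C\ge\min(M,H_v)\Big(1-\frac{K}{H_v}\Big).
\end{equation*}
\end{thm}

\begin{proof}
\textbf{The code.} Let $0\le k\le L\le 2^b$, and work in the field with $2^b$ elements. Regard a message of $L-k$ symbols as a polynomial $W(z)$ of degree less than $L-k$. The source draws an independent uniform polynomial $U(z)$ of degree less than $k$, and sends the values of
\begin{equation}
U(z)+z^kW(z)
\label{eq:code}
\end{equation}
at $L$ fixed distinct points. By interpolation, these values determine the polynomial and hence $W$. Also by interpolation, the values of $U$ at any $k$ of the points are jointly uniform. So any $k$ or fewer transmitted symbols are independent of $W$.

\textbf{The schedule.} Let $(h,m)$ be $(H_e,1)$ or $(H_v,\min(M,H_v))$. In both cases there are $h$ edge disjoint paths, any $m$ of which can be active together. We may assume $K<h$, since otherwise the bound is trivial. Call $b$ consecutive uses a \emph{slot}, take $L=mh$ and $k=mK$, and
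\begin{center}
send symbol $j$ along path $j \bmod h$ in slot $\lceil j/m\rceil$.
\end{center}
Since $m\le h$, each slot uses $m$ distinct paths. Each path carries $m$ symbols in all, and $K$ edges meet at most $K$ paths, so Eve sees at most $k$ symbols. Thus $m(h-K)$ message symbols arrive securely in $h$ slots, a rate of $m(1-K/h)$.
\end{proof}

\begin{thm}[{\cite[Theorem~3]{agarwal}}]
\label{thm:upper}
For a 1-2-1 network with unit capacity edges, any $M\ge1$ and $K\le H_e$,
\begin{equation*}
C\le\min(M,H_e)\Big(1-\frac{K}{H_e}\Big).
\end{equation*}
\end{thm}

\begin{proof}
\textbf{The greedy eavesdropper.} Take a code and a cut with $h\ge K$ edges. Number the transcripts on the cut $X_1,\dots,X_h$, choosing each $X_i$ among those that remain so as to maximize
\begin{equation*}
d_i=H(X_i\mid X_{[i-1]}).
\end{equation*}
Conditioning does not increase entropy, and $X_{i+1}$ was a candidate at step $i$. Hence
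\begin{equation}
d_{i+1}\le H(X_{i+1}\mid X_{[i-1]})\le d_i .
\label{eq:mono}
\end{equation}
Let Eve read the first $K$ edges. Then
\begin{align}
H(W)&\stackrel{(a)}{\le} H(W\mid X_{[K]})+\epsilon_n\nonumber\\
&\stackrel{(b)}{\le} H(X_{[h]}\mid X_{[K]})+H(W\mid X_{[h]})+\epsilon_n\nonumber\\
&\stackrel{(c)}{=} d_{K+1}+\dots+d_h+o(n),
\label{eq:tail}
\end{align}
where $(a)$ is~\eqref{eq:sec}; $(b)$ expands the larger quantity $H(W,X_{[h]}\mid X_{[K]})$; and $(c)$ uses the chain rule for the first term, and (F2) with Fano's inequality for the second.

\textbf{The entropy of the cut.} Now take a cut with $h=H_e$. It carries at most $nh$ bits, and by (F1) these are a function of the at most $nM$ bits that leave the source. Therefore
\begin{equation}
d_1+\dots+d_h=H(X_{[h]})\le n\min(M,h).
\label{eq:total}
\end{equation}
By~\eqref{eq:mono}, the terms in~\eqref{eq:tail} are the $h-K$ smallest of these $h$ numbers, so they make up at most a fraction $1-K/h$ of the total. Divide by $n$ and let $n\to\infty$.
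\end{proof}

The bounds meet when $M=1$, where $C=1-K/H_e$, and also when $H_v=H_e$. For $K\ge H_e$, the case $K=H_e$ of Theorem~\ref{thm:upper} gives $C=0$. This completes the proof of the main result of~\cite{agarwal}.

\subsection{Discussion}
\label{sec:disc}
\noindent\textbf{What has been removed.}
With $m=\min(M,H_v)$, the scheme of~\cite{agarwal} takes $\binom{H_v}{m}$ slots, and its analysis counts the subsets that contain a given path. The schedule above takes $H_v$ slots. For $H_v=20$ and $M=10$, this is $20$ slots in place of $184{,}756$.

The converse of~\cite{agarwal} expands the entropy of every $K$-subset of the cut, compares each expansion with that of the whole cut, and double counts the terms to reach a contradiction. In effect it shows that an \emph{average} wiretap set is good for Eve. The theorem needs only \emph{one} good set, and the single line~\eqref{eq:mono} supplies it.

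\smallskip
\noindent\textbf{Unequal loads.}
For a nonnegative vector $x$ with $h\ge K$ entries, let
\begin{equation*}
\Phi(x)=\min_{S\subseteq[h],\,|S|=K}\ \sum_{i\notin S}x_i
\end{equation*}
be the sum of all but its $K$ largest entries. This function is symmetric, continuous, positively homogeneous and nondecreasing in each entry. The first halves of the two proofs did not use unit capacities, and they give the following.
\begin{itemize}
\item[(A)] If edge disjoint paths carry $\ell_1,\dots,\ell_h$ symbols of $b$ bits, with $L=\sum_i\ell_i\le2^b$, then $\Phi(\ell)$ message symbols can be sent securely. To see this, use~\eqref{eq:code} with $k=L-\Phi(\ell)$.
\item[(B)] On any cut with at least $K$ edges, the greedy numbers satisfy $d_i\le H(X_i)$ and $H(W)\le\Phi(d)+o(n)$.
\end{itemize}
We use these statements in Section~\ref{sec:diamond}. They also close the gap between Theorems~\ref{thm:lower} and~\ref{thm:upper} for the following networks, a result that is not needed elsewhere in the paper.

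\begin{prop}
\label{prop:groups}
Let a unit capacity 1-2-1 network contain $h\ge K$ edge disjoint paths, divided into groups $A_1,\dots,A_r$. Suppose that paths in different groups share no relay, that all paths in $A_j$ visit a relay $v_j$, and that the $h$ edges on which the paths enter these relays form a cut. Then, for every $M\ge1$,
\begin{equation*}
C=\max\Big\{\Phi(x): x\ge0,\ \sum_{i\in[h]}x_i\le M,\ \sum_{i\in A_j}x_i\le1\ \forall j\Big\}.
\end{equation*}
\end{prop}

\begin{proof}
\textbf{Achievability:} By rounding down and continuity, it suffices to treat $x_i=\ell_i/t$ with integers $\ell_i$ and $t$. Give $\ell_i$ symbols to path $i$, list all symbols group by group, and send the $s$-th in slot $s\bmod t$. A group has at most $t$ symbols and they are consecutive, so it appears at most once in each slot. The list has at most $Mt$ symbols, so each slot holds at most $M$. The schedule is thus valid, and (A) gives the rate $\Phi(\ell)/t=\Phi(x)$.

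\textbf{Outer Bound:} Apply (B) to the given cut, and let $x=d/n$, indexed by paths. The constraint for $A_j$ holds because $v_j$ listens on one edge at a time. The constraint on the total follows from~\eqref{eq:total}, which is valid for every cut of a unit capacity network.
\end{proof}

The hypothesis holds for the three-layer atomic networks of~\cite{atomic}, which consist of just these paths, each with one private relay before $v_j$ and one after. That paper finds their capacity for $M\ge H_v$ and gives bounds for $M<H_v$.

\paragraph*{Example}
Take such a network with group sizes $2,1,1,1$, and let $M=3$ and $K=1$, as in \cite[Example~2]{atomic}. Theorems~\ref{thm:lower} and~\ref{thm:upper} give $9/4\le C\le12/5$. If a feasible $x$ has largest entry $\theta$, then $\Phi(x)\le\min(3,1+3\theta)-\theta\le7/3$. Equality holds at $x=(\frac12,\frac12,\frac23,\frac23,\frac23)$, so $C=7/3$.

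\section{Diamond Networks with Unequal Path Capacities}
\label{sec:diamond}
A diamond network consists of $N$ two-hop paths with distinct relays. Both edges of path $i$ have capacity $C_i$.

\begin{thm}[{\cite[Theorem~4]{agarwal}}]
For a diamond network with $M=1$ and $K\le N$,
\begin{equation*}
C=\max_{f}\ \Phi(f_1C_1,\dots,f_NC_N),
\end{equation*}
where $f$ ranges over the probability vectors of length $N$.
\end{thm}

\begin{proof}
\textbf{Achievability:} Fix $f$ and let $n=b^2$. Activate the paths one after another, path $i$ for $\lfloor nf_i\rfloor$ uses. It then carries $\ell_i=bf_iC_i+O(1)$ symbols of $b$ bits, and $\sum_i\ell_i\le2^b$ for large $b$. By (A) we obtain the rate $\Phi(\ell)/b$, which tends to $\Phi(f_1C_1,\dots,f_NC_N)$ as $b\to\infty$.

\textbf{Outer Bound:} Since $M=1$, each code has a probability vector $f$ such that the edge from the source to relay $i$ is active in at most $nf_i$ uses. Its transcript has entropy at most $nf_iC_i$. These $N$ edges form a cut, so (B) and the monotonicity of $\Phi$ give $H(W)\le n\Phi(f_1C_1,\dots,f_NC_N)+o(n)$.
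\end{proof}

\section{Conclusions}
\label{sec:concl}
For acyclic 1-2-1 networks with a fixed schedule and randomness only at the source, the secure capacity theorems of~\cite{agarwal} follow from one strategy for each side. The source spreads the values of a polynomial over disjoint paths, and Eve reads a cut greedily. In both directions, the rate is what remains of a vector of loads after its $K$ largest entries are deleted. We do not determine the capacity of arbitrary unit capacity networks with $M>1$.

\end{document}
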